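# When the Variance of a Learner Is Free: Average-Case Minimax Risk for the Partial Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the partial linear model, the best structure-agnostic rate pays for the variance of the nuisance learners. The lower bounds behind this fact hide the same perturbation in the treatment and in the outcome. We quantify the price of such coordination. The treatment and outcome mechanisms are drawn from a law under which their mutual information is at most $I$, and the error is averaged over that law. The variables are bounded and the conditional variance of the treatment is bounded below, but no smoothness, sparsity or complexity condition is imposed on the nuisances.

For bounded $I$, sequentially fitted double machine learning has error $O(n^{-1/2}+a_\pi a_\mu)$, where $a_\pi,a_\mu$ are the distances of the learners from the Bayes predictors. The errors of the Bayes predictors themselves do not enter. We then find the minimax absolute error, up to a power of $\log n$, for an unknown covariate law and budgets at most $n$. If the laws of the two mechanisms are within relative entropy $K_\pi,K_\mu$ of two given priors, it is $\sqrt{(1+I)/n}+\sqrt{K_\pi K_\mu}/n$, and double machine learning with posterior means attains it. If they belong to given lists of $e^{K_\pi}$ and $e^{K_\mu}$ priors, the last term becomes $(K_\pi\wedge K_\mu)/n$. Thus the product rate, which is suboptimal for Rademacher budgets, is optimal up to logarithms for relative-entropy budgets.

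**Keywords:** Double machine learning; Minimax optimality; Partial linear model; Independent causal mechanisms

## 1. Introduction

Consider $n$ independent observations of $(X,T,Y)$ satisfying

$$
\begin{aligned}
Y&=\beta T+\mu(X)+\varepsilon_Y, &\qquad \mathbb E[\varepsilon_Y\mid X,T]&=0,\\
T&=\pi(X)+\varepsilon_T, &\qquad \mathbb E[\varepsilon_T\mid X]&=0 .
\end{aligned}\tag{1}
$$

The target is $\beta$, and the nuisances $\mu,\pi$ are fitted by black-box learners. Gu (2025) split the error of each learner into an approximation error $\delta^{\rm appr}$ and a stochastic error $\delta^{\rm stoc}$, or variance, and asked how much the latter must cost. Apart from a common term $n^{-1/2}$, that note compares three rates:

$$(\delta_\pi^{\rm appr}+\delta_\pi^{\rm stoc})(\delta_\mu^{\rm appr}+\delta_\mu^{\rm stoc}),\tag{2}$$

$$\delta_\pi^{\rm appr}\delta_\mu^{\rm appr}+(\delta_\pi^{\rm stoc}\wedge\delta_\mu^{\rm stoc})^2,\tag{3}$$

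$$\delta_\pi^{\rm appr}\delta_\mu^{\rm appr}.\tag{4}$$

The "pessimistic" rate (2) is the guarantee of double machine learning (DML; Chernozhukov et al., 2018). The "optimistic" rate (3) comes from sparse regression. Rate (4), in which variance is free, holds for a fixed linear basis of dimension $o(n)$.

The worst case over generic learners is now understood, and variance is not free there. The lower bounds make it costly by drawing one random function and hiding it in both $\pi$ and $\mu$. The treatment and outcome mechanisms then share a large amount of information, whereas a standard postulate of causal modelling says that they share little (Janzing and Schölkopf, 2010). This suggests the following question.

**Question 1** *If the two mechanisms share at most $I$ nats of information, what does the variance of a generic learner cost, and is DML optimal?*

### 1.1. Previous results

**Worst-case budgets.** Balakrishnan et al. (2023) showed that product rates are optimal when only total estimation errors are specified. With $\delta^{\rm stoc}$ defined by local Rademacher complexity, Gu et al. (2026) and Gu (2026) improved on (2) by balancing. Hu and Simchi-Levi (2026) completed the lower bound. For vanishing budgets, the minimax error is of order

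$$
n^{-1/2}+\delta_\pi^{\rm appr}\delta_\mu^{\rm appr}+\min\left\{\delta_\pi^{\rm appr}\delta_\mu^{\rm stoc}+(\delta_\pi^{\rm stoc})^2,\ \delta_\mu^{\rm appr}\delta_\pi^{\rm stoc}+(\delta_\mu^{\rm stoc})^2\right\}.
$$

A root-$n$ guarantee therefore requires one stochastic error of order at most $n^{-1/4}$, and the product form (2) is not optimal.

**Random nuisances.** Robins and Ritov (1997) observed that, under independent priors, the posterior of the outcome mechanism ignores the propensity score. Ritov et al. (2014) explained how Bayes procedures can be root-$n$ consistent under their own prior and still fail when the nuisances conspire. If the nuisances are independent and the law of $\mu$ is known exactly, the rate $n^{-1/2}$ also follows from generalized least squares. We do not claim that special case as new. Fixed-truth guarantees for Bayesian procedures, such as those of Ray and van der Vaart (2020), impose contraction and complexity conditions.

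**Summary.** The known results concern two extremes: arbitrary coordination, and a correctly specified independent prior. We know of no minimax theory between them.

### 1.2. Gap and significance

We work in the bounded model of Section 2, and errors are averaged over the law of the mechanisms. The results have the following implications.

(a) The Bayes error of a nuisance, which plays the role of variance here, is costly only through shared information. Theorem 1 holds for arbitrary learners. It has the form (2) when $I$ is large and the form (4) when $I$ is bounded.

(b) Inference needs no $n^{-1/4}$ condition. For any two priors, DML with posterior means is asymptotically linear whenever the law of the mechanisms is absolutely continuous with respect to their product (Corollary 4). The nuisances may be arbitrarily rough. This is relevant to learners that are trained to approximate posterior predictions (Müller et al., 2022).

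(c) The pessimistic answer is correct when complexity is measured by relative entropy, as in PAC-Bayes analysis. No estimator improves on the product $\sqrt{K_\pi K_\mu}/n$ by more than a polylogarithmic factor, however unbalanced the budgets are (Theorem 2). Under absolute loss the proof uses an unknown covariate law. For independent mechanisms, uniform covariates and squared loss, the product is optimal up to constants.

(d) The optimistic answer is correct when the possible laws can be listed (Theorem 3). A list of $e^K$ priors lies in a relative-entropy ball of radius $K$. In this model, therefore, the gap between (2) and (3) is the gap between a ball and a list.

(e) The conclusions for the ball under absolute loss also hold for the average treatment effect (Remark 5).

Weak dependence between mechanisms is a substantive assumption; see Linero (2024) for a critique. Our bounds state the cost of violating it. They are not guarantees for every fixed pair of nuisances, and we do not address the computation of posterior means.

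## 2. A formal statement

Throughout, $c,C,n_0$ denote universal positive constants.

**Mechanisms.** A *treatment mechanism* $\mathsf P$ is a law of $(X,T)$ on $[0,1]^d\times[-3,3]$ with $\operatorname{Var}(T\mid X)\ge 1/3$. It includes the law of $X$. An *outcome mechanism* $\mathsf Q$ is a conditional law of $Y\in[-12,12]$ given $(X,T)=(x,t)$, with mean

$$f(x,t)=\beta t+\mu(x),\qquad |\beta|\vee|\mu(x)|\le3 .$$

Mechanisms range over measurable families indexed by standard Borel spaces.

The pair $(\mathsf P,\mathsf Q)$ is drawn from a law $\Gamma$, which may depend on $n$. Given the pair, the observations $Z_i=(X_i,T_i,Y_i)$ are i.i.d. The symbols $\mathbb P,\mathbb E$ refer to both sources of randomness. Write $\Gamma_\pi,\Gamma_\mu$ for the laws of $\mathsf P,\mathsf Q$, and $\mathsf I$ for mutual information. We assume $\mathsf I(\mathsf P;\mathsf Q)\le I$ and put

$$\iota=\sqrt{(1+I)/n}\wedge 1 .$$

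**Learners.** Let $\mathcal F_i=\sigma(Z_1,\dots,Z_{i-1},X_i)$, $\pi_i=\pi(X_i)$ and $f_i(t)=f(X_i,t)$. The learners supply $\mathcal F_i$-measurable predictions $\hat\pi_i$ and $\hat f_i(t)=\hat\beta_it+\hat\mu_i$, with $\hat\pi_i,\hat\beta_i,\hat\mu_i\in[-3,3]$. The DML estimator is

$$
\check\theta=\frac{\sum_{i=1}^n(T_i-\hat\pi_i)\{Y_i-\hat f_i(\hat\pi_i)\}}{\sum_{i=1}^n(T_i-\hat\pi_i)^2},\tag{5}
$$

with $0/0=0$. We write $\hat\theta$ for $\check\theta$ clipped to $[-3,3]$. Sequential fitting takes the place of sample splitting, as in van der Laan and Lendle (2014).

For a prior $\Pi$ on $\mathsf P$, let $\pi_i^\Pi$ be the posterior mean of $\pi_i$ given $(X_j,T_j)_{j<i}$ and $X_i$. For a prior $\Pi$ on $\mathsf Q$, let $f_i^\Pi$ be the posterior mean of $f_i$ given $(Y_j)_{j<i}$, with the covariates and treatments treated as a fixed design. We fix versions that obey the bounds above. The *Bayes predictors* are $\bar\pi_i=\pi_i^{\Gamma_\pi}$ and $\bar f_i=f_i^{\Gamma_\mu}$.

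For a sequence of scalars put $\|u\|^2=n^{-1}\sum_i\mathbb Eu_i^2$. For a sequence of affine functions put $\|g\|^2=n^{-1}\sum_i\mathbb Eg_i(T_i)^2$. Define

$$
s_\pi=\|\pi-\bar\pi\|,\quad s_\mu=\|f-\bar f\|,\qquad a_\pi=\|\bar\pi-\hat\pi\|,\quad a_\mu=\|\bar f-\hat f\| .
$$

When $I=0$, learner $q\in\{\pi,\mu\}$ has mean squared error $s_q^2+a_q^2$. Here $s_q$ is the error that no learner can avoid with this much data, and $a_q$ is the excess. They are analogues of $\delta_q^{\rm stoc}$ and $\delta_q^{\rm appr}$, but not the same quantities. For example, a point mass $\Gamma$ has $s_q=0$.

**Theorem 1** *For every $\Gamma$ and all learners, $\mathbb E|\hat\theta-\beta|\le C(n^{-1/2}+\mathsf B)$, where*

$$
\mathsf B=a_\pi a_\mu+a_\pi(s_\mu\wedge\iota)+a_\mu(s_\pi\wedge\iota)+\min\{s_\pi s_\mu,\ \iota s_\pi,\ \iota s_\mu\}.
$$

*In particular, $\mathbb E|\hat\theta-\beta|\le C(\iota+a_\pi a_\mu)$.*

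**Minimax risks.** Following Gu (2025), we take the worst case over the models that could be handed to the estimator. Our models are two working priors. For budgets in $[0,\infty]$, define

$$
\mathfrak m(n,K_\pi,K_\mu,I)=\sup_{\Pi_\pi,\Pi_\mu}\ \inf_{\tilde\theta}\ \sup_{\Gamma}\ \mathbb E|\tilde\theta-\beta| ,\tag{6}
$$

where $\Gamma$ ranges over the laws with

$$
\mathrm{KL}(\Gamma_\pi\|\Pi_\pi)\le K_\pi,\qquad \mathrm{KL}(\Gamma_\mu\|\Pi_\mu)\le K_\mu,\qquad \mathsf I(\mathsf P;\mathsf Q)\le I .
$$

The estimator knows the working priors but not $\Gamma$. Let $\mathfrak m_2$ be the same quantity with squared loss, when every treatment mechanism has $X$ uniform on $[0,1]^d$. Put $\kappa_q=\sqrt{K_q/n}\wedge1$.

For comparison, take $\Pi_q$ uniform on a finite class and $\Gamma$ a point mass. Then $nκ_q^2$ is the logarithm of the size of the class, capped at $n$, so $\kappa_q$ is the usual bound on its stochastic error.

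**Theorem 2** *Let $n\ge n_0$.*

*(a) For all budgets,*

$$
c\left\{\frac1{\sqrt n}+\frac{\iota+\kappa_\pi\kappa_\mu}{(\log n)^8}\right\}\le\mathfrak m(n,K_\pi,K_\mu,I)\le C(\iota+\kappa_\pi\kappa_\mu).
$$

*(b) Up to universal constants,*

$$
\mathfrak m_2(n,K_\pi,K_\mu,0)\asymp n^{-1}+\kappa_\pi^2\kappa_\mu^2,\qquad \mathfrak m_2(n,0,0,I)\asymp\iota^2 .
$$

*All upper bounds hold for every $n$. They are attained by the clipped estimator (5) with $\hat\pi=\pi^{\Pi_\pi}$ and $\hat f=f^{\Pi_\mu}$, which does not use the budgets.*

Define $\mathfrak m^{\rm list}$ as in (6), except that the estimator is given two lists of at most $e^{K_\pi}$ and $e^{K_\mu}$ priors, and each $\Gamma_q$ must belong to its list. A budget $K_q=\infty$ leaves $\Gamma_q$ unrestricted.

**Theorem 3** *For $n\ge n_0$ and all budgets,*

$$
c\left\{\frac1{\sqrt n}+\frac{\iota}{(\log n)^8}+(\kappa_\pi\wedge\kappa_\mu)^2\right\}\le\mathfrak m^{\rm list}(n,K_\pi,K_\mu,I)\le C\{\iota+(\kappa_\pi\wedge\kappa_\mu)^2\}.
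$$

Lists of point masses give the finite-class rate $n^{-1/2}+(K_\pi\wedge K_\mu)/n$. Theorem 3 shows that each function in the class may be replaced by an arbitrary distribution over functions, at no cost if the mechanisms are independent.

**Corollary 4** *Let $\sigma^2=\mathbb E_{\mathsf P}\varepsilon_T^2$. The expansion*

$$
\sqrt n(\check\theta-\beta)=\frac1{\sigma^2\sqrt n}\sum_{i=1}^n\varepsilon_{T,i}\varepsilon_{Y,i}+o_{\mathbb P}(1)\tag{7}
$$

*holds in each of the following cases.*

*(i) $I=O(1)$, $a_q+s_q\to0$ for both $q$, and $a_\pi a_\mu=o(n^{-1/2})$.*

*(ii) The learners are posterior means under any fixed priors $\Pi_\pi,\Pi_\mu$, and $\Gamma$ is a fixed law that is absolutely continuous with respect to $\Pi=\Pi_\pi\otimes\Pi_\mu$.*

*Moreover, for posterior-mean learners and all $n\ge1$, $x>0$, the pairs $(\mathsf P,\mathsf Q)$ with frequentist risk $\mathbb E_{\mathsf P,\mathsf Q}|\hat\theta-\beta|>C\sqrt{(1+x)/n}$ have $\Pi$-measure at most $e^{-x}$.*

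**Remark 5** Suppose $T\in\{-1,1\}$, and allow the slope $\beta(x)\in[-3,3]$ to depend on $x$. The target $\mathbb E_{\mathsf P}\beta(X)$ is half the average treatment effect. For learners with $\hat\pi_i^2\le2/3$, Theorems 1 and 2(a) hold for this target with the estimator

$$
\frac1n\sum_{i=1}^n\left[\hat\beta_i+\frac{T_i}{1+T_i\hat\pi_i}\{Y_i-\hat f_i(T_i)\}\right].\tag{8}
$$

## 3. Proofs of the upper bounds

Let $\mathcal H_i=\sigma(\mathcal F_i,\mathsf P,\mathsf Q)$. A *martingale term* means an average of $n$ martingale differences bounded by $C$. Its $L_2$ norm is at most $Cn^{-1/2}$.

For $\mathcal F_i$-measurable $t_i\in[-3,3]$, define

$$
\omega_i=1+\frac{(t_i-\pi_i)(T_i-\pi_i)}{\operatorname{Var}_{\mathsf P}(T\mid X=X_i)} .
$$

Then $|\omega_i|\le C$. Every affine function $g$ with $\mathcal H_i$-measurable coefficients satisfies

$$
\mathbb E[\omega_ig(T_i)\mid\mathcal H_i]=g(t_i),\qquad\text{and hence}\qquad g(t_i)^2\le C\,\mathbb E[g(T_i)^2\mid\mathcal H_i].\tag{9}
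$$

### 3.1. The error of a Bayes predictor

Introduce predictors that are told the other mechanism:

$$
\tilde\pi_i=\mathbb E[\pi_i\mid\mathcal F_i,\mathsf Q],\qquad \tilde f_i=\mathbb E[f_i\mid\mathcal F_i,\mathsf P].
$$

The first lemma is the usual relation between relative entropy and cumulative prediction error (Barron, 1998).

**Lemma 6** *For any priors $\Pi_\pi,\Pi_\mu$,*

$$
\|\tilde\pi-\pi^{\Pi_\pi}\|^2\le C\,\frac{I+\mathrm{KL}(\Gamma_\pi\|\Pi_\pi)}n,\qquad
\|\tilde f-f^{\Pi_\mu}\|^2\le C\,\frac{I+\mathrm{KL}(\Gamma_\mu\|\Pi_\mu)}n .
$$

**Proof** Compare the laws of $(\mathsf Q,Z_1,\dots,Z_n)$ generated by $\Gamma$ and by $\Pi_\pi\otimes\Gamma_\mu$. By data processing, their relative entropy is at most

$$\mathrm{KL}(\Gamma\|\Pi_\pi\otimes\Gamma_\mu)=\mathsf I(\mathsf P;\mathsf Q)+\mathrm{KL}(\Gamma_\pi\|\Pi_\pi).$$

Apply the chain rule in the order $\mathsf Q,X_1,T_1,Y_1,X_2,\dots$, and keep only the steps that generate the $T_i$. The conditional mean of $T_i$ is $\tilde\pi_i$ under the first law. Under the second it is $\pi_i^{\Pi_\pi}$, because $\mathsf Q$ and the past outcomes add no information about $\mathsf P$. Pinsker's inequality gives the first bound.

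For the second, compare the laws of $(\mathsf P,Z_1,\dots,Z_n)$ generated by $\Gamma$ and by $\Gamma_\pi\otimes\Pi_\mu$, and keep the steps that generate the $Y_i$. Given $(\mathcal F_i,\mathsf P)$, the treatment $T_i$ is independent of $\mathsf Q$. The two conditional means of $Y_i$ are therefore $\tilde f_i(T_i)$ and $f_i^{\Pi_\mu}(T_i)$. ∎

Taking $\Pi_q=\Gamma_q$ gives $\|\tilde\pi-\bar\pi\|+\|\tilde f-\bar f\|\le C\iota$. By the triangle inequality and boundedness, posterior-mean learners within the budget $K_q$ satisfy

$$a_q\le C(\iota+\kappa_q).\tag{10}$$

The next lemma says that a Bayes error, however large its norm, is nearly orthogonal to anything computed from the past and the other mechanism. It is a form of the calibration property of Dawid (1982).

**Lemma 7** *Suppose $|c_i|\le C$. Let $S$ be either of the following:*

*(i) $S=n^{-1}\sum_ic_i(\pi_i-\bar\pi_i)$, with $c_i$ measurable with respect to $(\mathcal F_i,\mathsf Q)$;*

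*(ii) $S=n^{-1}\sum_ic_i(f_i-\bar f_i)(t_i)$, with $c_i$ measurable with respect to $(\mathcal F_i,\mathsf P)$.*

*Then $\mathbb E|S|\le C\iota\|c\|$ and $\mathbb ES^2\le C\iota^2$.*

**Proof** In case (i), let $\mathcal G_i=\sigma(\mathcal F_i,\mathsf Q)$ and $\xi_i=c_iT_i$. In case (ii), let $\mathcal G_i=\sigma(\mathcal F_i,\mathsf P)$ and $\xi_i=c_i\omega_iY_i$. In both cases $\xi_i$ is $\mathcal G_{i+1}$-measurable and $|\xi_i|\le C|c_i|$. Consider

$$
\mathbb E[\xi_i\mid\mathcal H_i]-\mathbb E[\xi_i\mid\mathcal G_i]
=\{\xi_i-\mathbb E[\xi_i\mid\mathcal G_i]\}-\{\xi_i-\mathbb E[\xi_i\mid\mathcal H_i]\}.
$$

The left side equals $c_i(\pi_i-\tilde\pi_i)$ in case (i). By (9), it equals $c_i(f_i-\tilde f_i)(t_i)$ in case (ii). The two terms on the right are martingale differences for $(\mathcal G_i)$ and $(\mathcal H_i)$, respectively. The average over $i$ thus has $L_2$ norm at most $Cn^{-1/2}\|c\|$.

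What remains of $S$ is the average of $c_i(\tilde\pi_i-\bar\pi_i)$ or of $c_i(\tilde f_i-\bar f_i)(t_i)$. Cauchy–Schwarz, (9) and Lemma 6 bound its $L_1$ norm by $C\iota\|c\|$ and its $L_2$ norm by $C\iota$. ∎

### 3.2. Double machine learning

**Proof of Theorem 1** Let $D=n^{-1}\sum_i(T_i-\hat\pi_i)^2$. Each summand has conditional mean at least $1/3$ given $\mathcal H_i$, so Azuma's inequality gives $\mathbb P(D<1/6)\le e^{-cn}$. On that event the clipped error is at most $6$. Otherwise $\check\theta-\beta=N/D$, where

$$
N=\frac1n\sum_i(T_i-\hat\pi_i)\{\varepsilon_{Y,i}+(f_i-\hat f_i)(\hat\pi_i)\}=\frac1n\sum_i\varepsilon_{T,i}\varepsilon_{Y,i}+M+R.\tag{11}
$$

Here

$$
M=\frac1n\sum_i\{(\pi_i-\hat\pi_i)\varepsilon_{Y,i}+\varepsilon_{T,i}(f_i-\hat f_i)(\hat\pi_i)\}
$$

is a martingale term, with $L_2$ norm at most $Cn^{-1/2}\sum_q(a_q+s_q)$. The remainder is

$$
R=\frac1n\sum_iw_i(\pi_i-\hat\pi_i)(f_i-\hat f_i)(t_i),\tag{12}
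$$

with $w_i=1$ and $t_i=\hat\pi_i$. We show that $\mathbb E|R|\le C\mathsf B$ for any bounded $\mathcal F_i$-measurable $w_i$ and any $\mathcal F_i$-measurable $t_i\in[-3,3]$.

Put $e_i^\pi=\bar\pi_i-\hat\pi_i$ and $e_i^\mu=\bar f_i-\hat f_i$, and expand (12) into four averages. By Cauchy–Schwarz and (9), the $L_1$ norm of each is at most a constant times the product of the norms of its two factors. Lemma 7 gives further bounds for three of them.

- The average of $w_ie_i^\pi e_i^\mu(t_i)$ contributes $Ca_\pi a_\mu$.
- The average of $w_ie_i^\pi(f_i-\bar f_i)(t_i)$ contributes $Ca_\pi(s_\mu\wedge\iota)$, by Lemma 7(ii).
- The average of $w_i(\pi_i-\bar\pi_i)e_i^\mu(t_i)$ contributes $Ca_\mu(s_\pi\wedge\iota)$, by Lemma 7(i).
- Both parts of Lemma 7 apply to the average of $w_i(\pi_i-\bar\pi_i)(f_i-\bar f_i)(t_i)$. It contributes $C\min\{s_\pi s_\mu,\iota s_\pi,\iota s_\mu\}$.

Their sum is $C\mathsf B$. ∎

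**Proof of the upper bounds in Theorem 2** Part (a) follows from Theorem 1 and (10).

For (b), Lemma 7 bounds the second moments of the last three averages by $C\iota^2$. The first average vanishes when $K_\pi=K_\mu=0$. When $I=0$, identity (9) shows that it differs by a martingale term from $n^{-1}\sum_ie_i^\pi\omega_ie_i^\mu(T_i)$. The square of this quantity is at most $CA_\pi A_\mu$, where

$$A_\pi=\frac1n\sum_i(e_i^\pi)^2,\qquad A_\mu=\frac1n\sum_ie_i^\mu(T_i)^2 .$$

Now $A_\pi$ is a function of the design $(X_i,T_i)_{i\le n}$, and $\mathbb EA_\pi\le C\kappa_\pi^2$ by Lemma 6 with $I=0$. The design is independent of $\mathsf Q$. For each fixed design, the chain rule and Pinsker's inequality give $\mathbb E[A_\mu\mid\text{design}]\le C\kappa_\mu^2$. Hence $\mathbb EA_\pi A_\mu\le C\kappa_\pi^2\kappa_\mu^2$. ∎

**Proof of Corollary 4** In case (i), $\sqrt n\,\mathsf B\to0$, $\sqrt nM\to0$ in $L_2$, and $D-\sigma^2\to0$ in probability. Thus (7) follows from (11).

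In case (ii), first take $\Gamma=\Pi$, so that $I=a_\pi=a_\mu=0$. The Bayes predictors have risk no larger than that of a bounded, universally consistent regression estimator (Stone, 1977). Dominated convergence gives $s_\pi,s_\mu\to0$, and (i) applies. Convergence in probability is preserved under a fixed absolutely continuous change of measure.

For the last assertion, suppose that the exceptional set $A$ has $\Pi(A)>e^{-x}$, and take $\Gamma=\Pi(\cdot\mid A)$. Then

$$\mathsf I(\mathsf P;\mathsf Q)+\mathrm{KL}(\Gamma_\pi\|\Pi_\pi)+\mathrm{KL}(\Gamma_\mu\|\Pi_\mu)=\mathrm{KL}(\Gamma\|\Pi)<x .$$

Theorem 2(a) bounds the average risk over $A$ by a constant times $\sqrt{(1+x)/n}$. This is a contradiction if the constant defining $A$ is large enough. ∎

**Proof of Remark 5** Given $\mathcal H_i$, the $i$th summand of (8) has mean

$$
\beta(X_i)+\frac12\sum_{t=\pm1}\frac{(\pi_i-\hat\pi_i)(f_i-\hat f_i)(t)}{1+t\hat\pi_i}.
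$$

The error is therefore a sum of martingale terms and two remainders of the form (12). Lemmas 6 and 7 use only that $f_i$ is affine in $t$, so they still apply. Posterior means satisfy $\hat\pi_i^2\le2/3$, since $1-\pi^2\ge1/3$. The lower bounds in Section 4 use binary treatments and constant slopes, so they apply as well. ∎

### 3.3. Lists of priors

We apply the balancing idea of Gu et al. (2026) to the posterior means of all priors in a list. The balancing is done by defensive forecasting (Vovk et al., 2005).

**Lemma 8** *Let $V_i\in[-b,b]$ be $\mathcal F_{i+1}$-measurable, with $b\le12$. For $j\le J$, let $g_{ij}:[-b,b]\to[-24,24]$ be continuous $\mathcal F_i$-measurable functions. There are $\mathcal F_i$-measurable forecasts $p_i\in[-b,b]$ such that, for every $j$,*

$$
\Big|\sum_i(V_i-p_i)g_{ij}(p_i)\Big|\le C\Big\{\log(2J)+\sum_ig_{ij}(p_i)^2\Big\}.
$$

**Proof** Put $\lambda=1/1152$ and

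$$S_i=\sum_{j\le J}\sum_{\pm}\prod_{h\le i}\{1\pm\lambda(V_h-p_h)g_{hj}(p_h)\}.$$

Then $S_i-S_{i-1}=(V_i-p_i)\phi_i(p_i)$ for a continuous $\mathcal F_i$-measurable function $\phi_i$. Let $p_i$ be its smallest zero. If it has no zero, take $p_i=b$ when $\phi_i>0$ and $p_i=-b$ when $\phi_i<0$. This ensures $S_n\le S_0=2J$. Each product is positive and hence at most $2J$. Take logarithms and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. ∎

**Proof of the upper bound in Theorem 3** By clipping, we may assume $K_\pi\wedge K_\mu\le n$. Let $\Pi_q$ be the uniform mixture of the list with the smaller budget. Then $\mathrm{KL}(\Gamma_q\|\Pi_q)\le K_q$, and (10) applies. The denominator of (5) is handled as before.

Suppose $K_\mu\le K_\pi$, and take $\hat f=f^{\Pi_\mu}$. Obtain $\hat\pi_i$ from Lemma 8 with $V_i=T_i$ and $g_{ij}=f_i^{j}-\hat f_i$, where $f_i^j$ is the posterior mean under the $j$th listed prior. One of these functions is $e_i^\mu$. By (11),

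$$
N=\text{martingale term}+\frac1n\sum_i(\pi_i-\hat\pi_i)(f_i-\bar f_i)(\hat\pi_i)+\frac1n\sum_i(T_i-\hat\pi_i)e_i^\mu(\hat\pi_i).
$$

Lemma 7(ii) bounds the $L_1$ norm of the middle term by $C\iota$. Lemma 8, (9) and (10) bound that of the last by $C(\iota^2+\kappa_\mu^2)$.

Suppose $K_\pi<K_\mu$, and take $\hat\pi=\pi^{\Pi_\pi}$. Apply Lemma 8 with $V_i=Y_i$ and the constant functions $g_{ij}=\pi_i^j-\hat\pi_i$, where $\pi_i^j$ is the posterior mean under the $j$th listed prior. Use the forecast $p_i$ in place of $\hat f_i(\hat\pi_i)$ in (5). With $c_i=f_i(\hat\pi_i)-p_i$, the centred numerator becomes

$$
N=\frac1n\sum_i(T_i-\hat\pi_i)(\varepsilon_{Y,i}+c_i)=\text{martingale term}+\frac1n\sum_i(\pi_i-\bar\pi_i)c_i+\frac1n\sum_ie_i^\pi c_i .
$$

Lemma 7(i) applies to the middle term. For the last, write

$$
e_i^\pi c_i=e_i^\pi(Y_i-p_i)-e_i^\pi(\varepsilon_{Y,i}+\beta\varepsilon_{T,i})-\beta e_i^\pi(\pi_i-\bar\pi_i)-\beta(e_i^\pi)^2 .
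$$

The four averages are controlled by Lemma 8, the martingale bound, Lemma 7(i) and (10), respectively. Their total $L_1$ norm is at most $C(\iota+\kappa_\pi^2)$. ∎

## 4. Proofs of the lower bounds

In every construction, $T$ and $Y$ take values in $\{-1,1\}$. It suffices to prove each term of each lower bound separately.

### 4.1. Uniform covariates

**The parametric term.** Let $T$ be a fair sign, $\mu=0$, and $\beta=\pm1/(4\sqrt n)$ with equal probabilities. Take the working priors, or the one-element lists, to be the marginals of this law. All budgets are zero. The two-point method gives absolute risk at least $cn^{-1/2}$ and squared risk at least $c/n$.

**Orthogonal codes.** This construction is standard; compare Hu and Simchi-Levi (2026). Let $h_1,\dots,h_J$ be orthonormal $\pm1$-valued functions on $[0,1]^d$, and let $\alpha\le1/4$. Define $\mathsf P_j,\mathsf Q_j$ by

$$\pi=\alpha h_j,\qquad f(x,t)=\alpha^2t-\alpha h_j(x).$$

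Let $\mathsf P_0,\mathsf Q_0$ have $\pi=f=0$. The likelihood ratio of one observation under $(\mathsf P_j,\mathsf Q_j)$ to one under $(\mathsf P_0,\mathsf Q_0)$ is

$$1+\alpha th_j(x)-\alpha(1-\alpha^2)yh_j(x).$$

By orthogonality, the uniform mixture of the $n$-sample laws has $\chi^2$-divergence at most $e^{2n\alpha^2}/J$ from the null. If $J\ge e^{2n\alpha^2}$, the total variation distance is at most $1/2$, while the coefficients differ by $\alpha^2$.

*Lists.* Let $K=K_\pi\wedge K_\mu\wedge n$. We may assume $K\ge2$, since otherwise the parametric term dominates. Take $J=\lceil e^{K/2}\rceil$ and $\alpha^2=K/(16n)$. Use the lists of point masses at $\mathsf P_0,\dots,\mathsf P_J$ and at $\mathsf Q_0,\dots,\mathsf Q_J$. Since $J+1\le e^K$, this proves the term $(\kappa_\pi\wedge\kappa_\mu)^2$ in Theorem 3.

*Squared loss.* Take $\alpha=1/4$, $J=\lceil e^n\rceil$ and $p_q=\kappa_q^2/2$. Set

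$$
\Gamma^j=\{(1-p_\pi)\delta_{\mathsf P_0}+p_\pi\delta_{\mathsf P_j}\}\otimes\{(1-p_\mu)\delta_{\mathsf Q_0}+p_\mu\delta_{\mathsf Q_j}\},
$$

and let $\Pi_q$ be the average of $\Gamma_q^j$ over $j$. Then $\mathrm{KL}(\Gamma^j_q\|\Pi_q)=p_q\log J\le K_q$. The average of the $\Gamma^j$ puts mass at least $1/4$ on the null and mass $p_\pi p_\mu$ on the uniform mixture. Its squared Bayes risk is thus at least $cp_\pi p_\mu$.

For $I\ge2$, put mass $p=(I/4n)\wedge(1/2)$ on the uniform mixture and the rest on the null. The mutual information is at most $\log2+p\log J\le I$, and the squared Bayes risk is at least $cp$. Taking the marginals as working priors completes the proof of Theorem 2(b).

### 4.2. Hiding the coefficient in the covariate law

The last two constructions are hard only on a rare event. For absolute loss we need one that is hard with constant probability.

We shift $\mu$ by a sum of hidden labels that telescopes to $z_\ell-T$, where $z_\ell$ is the far end of a latent chain starting at $T$. The regression $\beta T+\mu$ is then a multiple of $z_\ell$ plus symmetric noise. The sample cannot link the two ends of the chain unless it has a collision at every link. That an unknown design defers information to high-order statistics is familiar from Kong and Valiant (2018).

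Put

$$\ell=\lceil4\log_2n\rceil,\qquad U=4\ell^2,\qquad \mathcal U=\{-U,\dots,U\},\qquad L=(2U+1)\ell^2 .$$

**The chain.** Let $z_0=T$ be a fair sign. Independently, let $z_1,\dots,z_\ell$ be i.i.d. integers with mass proportional to $e^{-|z|/(2\ell)}$. Set $u_k=z_k-z_{k-1}$ and $u=(u_1,\dots,u_\ell)$.

Given $u$, changing $T$ moves every $z_k$ by $2$. The conditional odds of $T=1$ therefore lie in $[e^{-1},e]$, and $\operatorname{Var}(T\mid u)\ge3/4$. Also $\mathbb P(|u_k|>U)\le4e^{-\ell}$.

**The treatment mechanism.** For each *block* $B\in[n]$ and *layer* $k\in[\ell]$, draw an independent uniform bijection $\tau_{B,k}:\mathcal U\times[\ell^2]\to[L]$. Given $\tau$, generate one observation as follows.

1. Draw the chain conditionally on $\max_k|u_k|\le U$.
2. Independently draw $B$ uniformly from $[n]$ and $\eta_1,\dots,\eta_\ell$ uniformly from $[\ell^2]$.
3. Observe $T$ and $X=(B,x_1,\dots,x_\ell)$, where $x_k=\tau_{B,k}(u_k,\eta_k)$.

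Embed the finite set of values of $X$ in $[0,1]^d$. Given $\tau$, the covariate is equivalent to $(B,u,\eta)$, so $\operatorname{Var}(T\mid X)\ge3/4$. This defines $\mathsf P$.

The index set $[n]\times[\ell]\times[L]$ has size $p\asymp n\ell^5$. Define $v\in[-1,1]^p$ by giving the index $(B,k,\tau_{B,k}(y,\eta))$ the value $y/U$, for $y\in\mathcal U$.

**The outcome mechanism.** Let $g,g'\in[-1,1]^p$ have i.i.d. coordinates with density $\psi^2$, where $\psi(x)=\sqrt{3/2}\,(1-|x|)_+$. Let $\zeta$ be a fair sign. The variables $\tau,g,g',\zeta$ are independent. For $\alpha,\gamma\in(0,1]$, put

$$
W=g'+\alpha v,\qquad b=g+\gamma W,\qquad \Delta=\frac{\alpha\gamma}{6\ell U}.
$$

Define $\mathsf Q$ by

$$
\beta=\zeta\Delta,\qquad \mu(X)=\frac{\zeta}{6\ell}\sum_{k=1}^\ell b_{B,k,x_k},
$$

with $\mu=0$ off the embedded set. Since $|\mu|\le1/2$ and $3\Delta\le1/2$, this is a valid outcome mechanism.

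**Lemma 9** *For $n\ge n_0$, every estimator satisfies $\mathbb P(|\tilde\theta-\beta|\ge\Delta)\ge3/8$ in this construction.*

**Proof** Put $\xi=g+\gamma g'$. It is symmetric and independent of $\tau$ and of the chains. Because $T+\sum_ku_k=z_\ell$, the conditional mean of $Y_i$ is $\zeta m_i$, where

$$
m_i=\Delta z_{\ell,i}+\frac1{6\ell}\sum_k\xi_{B_i,k,x_{k,i}} .\tag{13}
$$

Consider a modified experiment in which the chain is not conditioned. In it, $u_k$ is reduced modulo $2U+1$ into $\mathcal U$ before $\tau$ is applied, and (13) is clipped to $[-1,1]$. For each value of $\zeta$, the two experiments differ in total variation by at most $4n\ell e^{-\ell}$. We work in the modified one.

Call a layer *clean* for a block if the values $\eta_{k,i}$ of the observations in that block are distinct. Some block holds more than $\ell$ observations with probability at most $n/\ell!$. In a block with at most $\ell$ observations, the layers are clean independently, each with probability at least $1/2$. Hence every block has a clean layer, except with probability $n/\ell!+n2^{-\ell}$. Condition on values of all $B_i$ and $\eta_{k,i}$ for which this holds.

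Fix the chains and average over $\tau$. For each block and layer, the tuple of observed $x_{k,i}$ is uniform among the tuples having the same pattern of equalities as the pairs

$$(u_{k,i}\bmod(2U+1),\ \eta_{k,i}).$$

These tuples are independent across blocks and layers.

In each block, let $k^*$ be the first clean layer. For every observation in the block, change the signs of $z_{k^*},\dots,z_\ell$. This transformation preserves the law of the chains, fixes every $T_i$, and negates every $z_{\ell,i}$. It also preserves every pattern of equalities:

- for $k<k^*$, the increments do not change;
- for $k>k^*$, all increments in the block change sign;
- for $k=k^*$, the pairs are distinct whatever the increments are.

Thus $(X_i,T_i,z_{\ell,i})_{i\le n}$ and $(X_i,T_i,-z_{\ell,i})_{i\le n}$ have the same law. Negating $\xi$ as well shows that $(X_i,T_i,m_i)_{i\le n}$ and $(X_i,T_i,-m_i)_{i\le n}$ have the same law.

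On the conditioning event, the observed data therefore have the same law for $\zeta=1$ and $\zeta=-1$. In the original experiment, the two data laws are at total variation distance $o(1)$. They correspond to $\beta=\Delta$ and $\beta=-\Delta$, which proves the lemma. ∎

**Lemma 10** *There is a universal constant $C_0$ such that $\mathsf I(\tau;W)\le C_0p\alpha^2$ and $\mathsf I(W;b)\le C_0p\gamma^2$.*

**Proof** Let $G$ have density $\psi^2$, and let $V$ be independent of $G$ with $|V|\le\epsilon\le2$. For fixed $x$, the variable $\Psi_x=\psi(x-V)$ lies in an interval of length at most $3\epsilon$, with lower endpoint $\psi_0\ge0$. Hence

$$\operatorname{Var}(\Psi_x^2)\le\mathbb E(\Psi_x^2-\psi_0^2)^2\le36\epsilon^2\,\mathbb E\Psi_x^2 .$$

Bounding relative entropy by $\chi^2$-divergence gives

$$
\mathsf I(V;G+V)\le\int_{-3}^3\frac{\operatorname{Var}(\Psi_x^2)}{\mathbb E\Psi_x^2}\,dx\le216\epsilon^2 ,
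$$

with $0/0=0$. When the noise coordinates are independent, the information between input and output is at most the sum of the coordinatewise informations. Apply this to the inputs $\alpha v$ and $\gamma W$, whose coordinates are bounded by $\alpha$ and $2\gamma$. ∎

In both remaining arguments, $\Pi_\pi$ and $\Pi_\mu$ are the marginal laws of $\mathsf P$ and $\mathsf Q$ in this construction.

**The dependence term.** Suppose $I>0$. Take $\gamma=1$ and $\alpha^2=1\wedge I/(C_0p)$, and let $\Gamma$ be the joint law of $(\mathsf P,\mathsf Q)$. Its marginals equal the working priors, and

$$\mathsf I(\mathsf P;\mathsf Q)\le\mathsf I(\tau;W)\le I .$$

By Lemma 9, the risk is at least

$$3\Delta/8\ge c\,\ell^{-11/2}\big(\sqrt{I/n}\wedge1\big).$$

Together with the parametric term, this proves the term in $\iota$ in Theorem 2(a). With one-element lists, it proves the same term in Theorem 3.

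**The product term.** Suppose $K_\pi,K_\mu>0$. Take

$$\alpha^2=1\wedge\frac{K_\pi}{16C_0p},\qquad \gamma^2=1\wedge\frac{K_\mu}{16C_0p}.$$

Let $\Gamma^w$ be the conditional law of $(\mathsf P,\mathsf Q)$ given $W=w$. Given $W$, the first mechanism depends only on $\tau$ and the second only on $(g,\zeta)$. So $\Gamma^w$ is a product law. By data processing and Lemma 10,

$$
\mathbb E\,\mathrm{KL}(\Gamma^W_\pi\|\Pi_\pi)\le\mathsf I(\tau;W)\le K_\pi/16,\qquad
\mathbb E\,\mathrm{KL}(\Gamma^W_\mu\|\Pi_\mu)\le\mathsf I(W;b)\le K_\mu/16 .
$$

Markov's inequality shows that $\Gamma^W$ meets both budgets with probability at least $7/8$. By Lemma 9, every estimator then errs by at least $\Delta$, with probability at least $1/4$, under some $\Gamma^w$ that meets them. Finally,

$$\Delta\ge c\,\ell^{-3}\cdot\ell^{-5}\kappa_\pi\kappa_\mu .$$

This completes the proofs of Theorems 2 and 3. ∎

The construction uses the fact that the covariate law is unknown. For uniform covariates and absolute loss, the upper bounds remain valid, but we do not prove that the terms $\iota$ and $\kappa_\pi\kappa_\mu$ are sharp.
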